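\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IL}{\mathbb L}
\newcommand{\hL}{\widehat{\mathbb L}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ii}{\mathrm i}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator*{\Res}{Res}

\title{A symmetric factorization of the Loewner matrix pencil\\ and the exact sensitivity of its eigenvalues}
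\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper uses a symmetric factorization of the Loewner pencil, valid for arbitrary scalar data at distinct points, to sharpen the sensitivity analysis of Zhang, Gosea and Antoulas. Perturbations of the data are complex throughout. For the square pencil, the smallest perturbation, in a weighted maximum norm, that makes a given point an eigenvalue is shown to equal the smallest singular value of an explicit matrix. This gives, for scalar data, a resolvent formula for structured pseudospectra of the kind asked for by Embree and Ioni\c t\u a. For redundant samples of a strictly proper system of known order $n$, with poles of any multiplicity, we construct a pole-dependent projection of the pencil. Its leading-order sensitivity is, for all poles at once, the smallest that any method exact on noise-free data can have. For the square pencil we then determine, within a factor of four, how much the best diagonally scaled unstructured bound loses for a given left/right partition. It loses nothing exactly when the points interlace on a line or a circle. Finally, for a stable system and uniformly bounded noise, we find the unique set of $2n$ frequencies that minimizes the sensitivity of a prescribed pole, and we show that further frequencies cannot reduce it.
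\end{abstract}

\noindent\textbf{Keywords:} Loewner matrix, data-driven modeling, structured pseudospectra, sensitivity analysis, Cauchy matrix, optimal sampling.

\section{Introduction}

Models of linear dynamical systems often have to be built from samples of a transfer function. The Loewner framework of Mayo and Antoulas \cite{MA} does so by arranging the samples in two matrices of divided differences. The eigenvalues of the resulting pencil are the poles of the model. Since measured samples are inexact, one needs to know how far these eigenvalues can move, and how the samples should be chosen and arranged so that they move little.

Zhang, Gosea and Antoulas \cite{ZGA} factorized the pencil of exact data into Krylov or Cauchy matrices, and obtained from this an explicit eigenvalue decomposition and two sensitivities. The sensitivity $\rho$ refers to arbitrary perturbations of the matrices and is bounded by a multiple of the product of two Cauchy condition numbers. The sensitivity $\eta$ refers to perturbations of the data. Both are first-order quantities for simple poles. Multiple eigenvalues, redundant data and the choice of the interpolation points are listed as open problems in the conclusion of \cite{ZGA}.

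Embree and Ioni\c t\u a \cite{EI} studied finite perturbations by means of unstructured pseudospectra. They point out in their Remark~4 that no resolvent-like formula is known when the coupled Loewner structure is preserved. Drma\v c and Peherstorfer \cite{DP} bounded the error of the transfer function under small random noise, and Derevianko \cite{Der} applied the approach of \cite{ZGA} to Hankel pencils. Structured distances to singularity are in general computed by solving nonlinear problems; see \cite{GGPS}. Interlacing the left and right points is recommended on the basis of singular value bounds and experiments \cite{EI,ZGA,DCM}, and the partition problem is described as open in \cite{KG}.

We replace the factorization of \cite{ZGA} by one that is symmetric and remains valid after the data are perturbed. Like the structured analysis in \cite{ZGA}, ours concerns single-input single-output (SISO) systems. The interpolation points are distinct, and models and perturbations are complex. There are four consequences.

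\begin{enumerate}
\item The structured pseudospectrum of the square pencil, with the perturbation of the data measured in a weighted maximum norm, is given exactly by a resolvent norm (Theorem~\ref{thm:exact}). The perturbation need not be small and the eigenvalues need not be simple. The formula also holds for a family of projections of the rectangular pencil.
\item For redundant samples of a strictly proper system of known order, and poles of any multiplicity, one projection attains the best possible leading-order sensitivity at every pole (Theorem~\ref{thm:proj}). It depends on the poles. For simple poles and a weighted Euclidean norm, estimates of the poles suffice (Corollary~\ref{cor:two}). The sensitivity $\eta$ of \cite{ZGA} can exceed the optimum by an arbitrarily large factor.
\item For the square pencil, the gap between diagonally scaled unstructured bounds and the true effect of noise is governed by one number $\chi$, which depends on the partition but not on the system (Theorem~\ref{thm:part}). There is no gap exactly when the points interlace on a line or a circle.
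\item For a stable system and uniformly bounded noise, the frequencies that are optimal for a prescribed pole are given explicitly in terms of the poles and the root of one scalar equation (Theorem~\ref{thm:freq}).
\end{enumerate}

Several tools are borrowed. The reduction of a square Loewner matrix to Hankel form is due to Fiedler \cite{Fie}. The use of complex symmetry to construct an extremal perturbation is familiar from structured pseudospectra \cite{Rump} and from structured singular values of reciprocal matrices \cite{YK}. The orthogonality of scaled Cauchy matrices with interlacing real nodes appears in \cite{FNTB,Fas}. Other debts are recorded where they arise.

Section~\ref{sec:fac} contains the factorization. Section~\ref{sec:struct} treats structured perturbations, and Section~\ref{sec:unstruct} treats unstructured perturbations and the partition. Section~\ref{sec:choice} deals with the choice of the points. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

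\section{The Loewner matrix pencil and its symmetric factorization}\label{sec:fac}

Fix an order $n\ge1$, left points $\mu_1,\dots,\mu_q$ and right points $\lambda_1,\dots,\lambda_k$, all distinct, with $q,k\ge n$. Together they form the set $Z=\{z_1,\dots,z_N\}$, where $N=q+k$. Vectors in $\IC^N$ are identified with functions on $Z$ and are multiplied pointwise. We write $\cP_m$ for the polynomials of degree at most $m$, and $\cR_n$ for the strictly proper rational functions of degree at most $n$ with no pole in $Z$. Put
\[
\omega_\mu(z)=\prod_i(z-\mu_i),\qquad \omega_\lambda(z)=\prod_j(z-\lambda_j),\qquad \omega=\omega_\mu\omega_\lambda .
\]
By the residue theorem,
\begin{equation}\label{eq:vanish}
\sum_{j=1}^N\frac{f(z_j)}{\omega'(z_j)}=0\qquad\text{for } f\in\cP_{N-2}.
\end{equation}

For $g\in\IC^N$ define the $q\times k$ matrix
\[
\IL[g]_{ij}=\frac{g(\mu_i)-g(\lambda_j)}{\mu_i-\lambda_j}.
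\]
The Loewner and shifted Loewner matrices of the data $h\in\IC^N$ are $\IL=\IL[h]$ and $\IL_s=\IL[zh]$, so that $\IL_s-s\IL=\IL[(z-s)h]$. If $h$ consists of samples of $C(zI-A)^{-1}B$, then \cite[Lemma 2.1]{ZGA} states that
\begin{equation}\label{eq:ZGA}
\IL=-K_LK_R,\qquad \IL_s-s\IL=-K_L(A-sI)K_R ,
\end{equation}
where $K_L$ has rows $C(\mu_iI-A)^{-1}$ and $K_R$ has columns $(\lambda_jI-A)^{-1}B$.

A \emph{projection} is a pair $Y\in\IC^{q\times n}$, $X\in\IC^{k\times n}$. We call $s$ an eigenvalue of the projected pencil if the matrix $Y^T(\IL_s-s\IL)X$ is singular. For exact data of order $n$, \eqref{eq:ZGA} shows that the eigenvalues are the poles whenever $Y^T\IL X$ is invertible.

We describe projections by polynomials. For $u\in\cP_{q-1}$ and $w\in\cP_{k-1}$ let
\[
\by(u)=\Big(\frac{u(\mu_i)}{\omega_\mu'(\mu_i)}\Big)_{i=1}^q,\qquad
\bx(w)=\Big(\frac{w(\lambda_j)}{\omega_\lambda'(\lambda_j)}\Big)_{j=1}^k .
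\]
Both maps are bijective. A \emph{filter} is a nonzero polynomial $r\in\cP_{N-2n}$. By distributing its zeros, every filter can be written as $r=r^Lr^R$ with $r^L\in\cP_{q-n}$ and $r^R\in\cP_{k-n}$.

\begin{lemma}\label{lem:fac}
For all $g\in\IC^N$, $u\in\cP_{q-1}$ and $w\in\cP_{k-1}$,
\begin{equation}\label{eq:form}
\by(u)^T\,\IL[g]\,\bx(w)=\sum_{j=1}^N\frac{g_j\,u(z_j)w(z_j)}{\omega'(z_j)}=:\mathcal B_g(u,w).
\end{equation}
Let $r=r^Lr^R$ be a filter, and let $Y$ and $X$ have the columns $\by(r^Lz^l)$ and $\bx(r^Rz^l)$, $0\le l<n$. Then, for arbitrary data $h$,
\begin{equation}\label{eq:sym}
T_r(s):=Y^T(\IL_s-s\IL)X=V^T\diag\big(c_j(z_j-s)h_j\big)V,\qquad c_j=\frac{r(z_j)}{\omega'(z_j)},
\end{equation}
where $V=(z_j^{\,l})\in\IC^{N\times n}$. If $q=k=n$, then $X$ and $Y$ are invertible, and $T_1$ is equivalent to the Loewner pencil itself.
\end{lemma}

\begin{proof}
Partial fractions give
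\begin{equation}\label{eq:pf}
\sum_j\frac{\bx(w)_j}{\mu_i-\lambda_j}=\frac{w(\mu_i)}{\omega_\lambda(\mu_i)},\qquad
-\sum_i\frac{\by(u)_i}{\mu_i-\lambda_j}=\frac{u(\lambda_j)}{\omega_\mu(\lambda_j)}.
\end{equation}
Hence the coefficient of $g(\mu_i)$ on the left of \eqref{eq:form} is $u(\mu_i)w(\mu_i)/(\omega_\mu'(\mu_i)\omega_\lambda(\mu_i))$, and its denominator equals $\omega'(\mu_i)$. The coefficient of $g(\lambda_j)$ is found in the same way. Taking $g=(z-s)h$ gives \eqref{eq:sym}. The last claim holds because $\bx$ and $\by$ are bijective.
\end{proof}

The matrix $T_r(s)$ is complex symmetric and does not depend on the partition. Each measurement occupies one diagonal entry of its middle factor.

\section{Sensitivity of the eigenvalues with structured perturbations}\label{sec:struct}

A structured perturbation replaces $h$ by $h+\delta$ in both $\IL$ and $\IL_s$.

\subsection{Perturbations of finite size}

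Given tolerances $\tau_j>0$, put $\|\delta\|_\tau=\max_j|\delta_j|/\tau_j$. The choice $\tau_j=1$ describes absolute noise, and $\tau_j=|h_j|$ describes relative noise. Define
\begin{align*}
\epsilon_r(s)&=\min\{\|\delta\|_\tau:\ T_r(s)\text{ is singular for the data }h+\delta\},\\
\epsilon_*(s)&=\inf\{\|G|_Z-h\|_\tau:\ G\in\cR_n\text{ has a pole at }s\},\qquad s\notin Z.
\end{align*}
The set $\{s:\epsilon_r(s)<\epsilon\}$ is the structured $\epsilon$-pseudospectrum of $T_r$. The set $\{s:\epsilon_*(s)<\epsilon\}$ involves no algorithm. It consists of the poles of all models that fit the data within the tolerance.

At least $2n$ of the numbers $c_j$ are nonzero, so at least $n$ of the weights $t_j=\tau_j|c_j||z_j-s|$ are positive. There is therefore an invertible $n\times n$ matrix $F_s$ with
\[
F_s^*F_s=V^*\diag(t_j)V .
\]

\begin{theorem}\label{thm:exact}
Let $h\in\IC^N$ be arbitrary and let $r$ be a filter.
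\begin{enumerate}
\item[(a)] For every $s\in\IC$,
\begin{equation}\label{eq:exact}
\epsilon_r(s)=\smin\big(F_s^{-T}\,T_r(s)\,F_s^{-1}\big).
\end{equation}
Thus, for every $\epsilon>0$, the structured pseudospectrum is
\[
\{s:\ \|F_s\,T_r(s)^{-1}F_s^T\|_2>1/\epsilon\},
\]
where the norm is infinite if $T_r(s)$ is singular.
\item[(b)] For $s\notin Z$ we have $\epsilon_r(s)\le\epsilon_*(s)$. Equality holds if $q=k=n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The matrix $Q=\diag(\sqrt{t_j})VF_s^{-1}$ has orthonormal columns, and $M=F_s^{-T}T_r(s)F_s^{-1}$ is symmetric. By \eqref{eq:sym}, the perturbation $\delta$ changes $M$ into
\[
M+Q^T\diag(e_j)Q,\qquad e_j=c_j(z_j-s)\delta_j/t_j,
\]
with $e_j=0$ if $t_j=0$. For $t_j>0$ we have $|e_j|=|\delta_j|/\tau_j$. The added term has norm at most $\|\delta\|_\tau$, so $\epsilon_r(s)\ge\sigma:=\smin(M)$.

By the Takagi factorization $M=W\Sigma W^T$ with $W$ unitary \cite[Section 4.4]{HJ}, there is a unit vector $v$ with $Mv=\sigma\bar v$. Put $b=Qv$. Let $e_j=-\sigma\bar b_j/b_j$ if $b_j\ne0$, and $e_j=0$ otherwise. Since $b_j\neq0$ implies $t_j>0$, this vector $e$ comes from a perturbation with $\|\delta\|_\tau=\sigma$. Finally,
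\[
Q^T\diag(e_j)Qv=-\sigma Q^T\bar Q\,\bar v=-\sigma\bar v,
\]
so the perturbed matrix annihilates $v$.

(b) If $G\in\cR_n$ has a pole at $s$, then by \eqref{eq:ZGA} its Loewner pencil has rank at most $n-1$ at $s$. This proves the inequality.

Now let $N=2n$, suppose that $T_1(s)$ is singular for the data $h+\delta$, and put $g=(z-s)(h+\delta)$. There is a nonzero $b\in\cP_{n-1}$ with $\mathcal B_g(u,b)=0$ for all $u\in\cP_{n-1}$. The vectors $v\in\IC^{2n}$ with $\sum_jv_ju(z_j)/\omega'(z_j)=0$ for all such $u$ form a space of dimension $n$. By \eqref{eq:vanish} this is the space of samples of $\cP_{n-1}$. Hence $gb=a$ on $Z$ for some $a\in\cP_{n-1}$.

Put $u_0=(z-s)^{n-1}$, and choose $w\in\cP_{n-1}$ with $w=gu_0$ at the zeros of $b$ in $Z$, of which there are at most $n-1$. For small $t\ne0$ let
\[
G_t=\frac{a+tw+t'}{(z-s)(b+tu_0)},
\]
where $t'\in\{0,t^2\}$ is chosen so that the numerator does not vanish at $s$. The polynomial $b+tu_0$ has degree $n-1$ and no zero in $Z$. So $G_t\in\cR_n$, and $G_t$ has a pole at $s$. As $t\to0$ we have $G_t\to g/(z-s)=h+\delta$ at every point of $Z$, whether or not $b$ vanishes there. Therefore $\epsilon_*(s)\le\|\delta\|_\tau$.
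\end{proof}

\begin{remark}
Evaluating \eqref{eq:exact} takes one QR factorization and one singular value decomposition, and the proof also produces the worst perturbation. If the perturbations are required to be real or conjugate symmetric, \eqref{eq:exact} is a lower bound.

Part (a) extends to full matrix samples of reciprocal systems, $h_j=h_j^T\in\IC^{p\times p}$, with $\|\delta\|_\tau=\max_j\|\delta_j\|_2/\tau_j$. One replaces $V$ by $V\otimes I_p$ and $F_s$ by $F_s\otimes I_p$, and takes $e_j=-\sigma\bar b_jb_j^*/\|b_j\|_2^2$ for the blocks $b_j\in\IC^p$ of $b$.
\end{remark}

\subsection{Multiple poles and redundant data}\label{sec:red}

Now let $h$ consist of the samples of $H=a/d\in\cR_n$, where $a$ and $d$ are coprime and $d$ is monic of degree $n$. Let $\pi_1,\dots,\pi_m$ be the distinct poles and $\nu_1,\dots,\nu_m$ their multiplicities. Write
\[
d=(z-\pi_i)^{\nu_i}d_i,\qquad \Gamma_i=a(\pi_i)d_i(\pi_i)\neq0 .
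\]
For a simple pole with residue $\gamma_i$ we have $\Gamma_i=\gamma_i\,d'(\pi_i)^2$. For a filter with $r(\pi_i)\ne0$ define $S_i(r)\in\IC^N$ by
\begin{equation}\label{eq:S}
S_i(r)_j=\frac{\omega(\pi_i)}{\Gamma_i\,r(\pi_i)}\cdot\frac{r(z_j)\,d(z_j)^2}{\omega'(z_j)\,(\pi_i-z_j)} .
\end{equation}
Let $\|\cdot\|$ be any norm on $\IC^N$, with dual norm $\|S\|'=\max_{\|\delta\|\le1}|S^T\delta|$, and put
\begin{equation}\label{eq:etastar}
\eta_i^*=\frac1{|\Gamma_i|}\max\big\{|f(\pi_i)|:\ f\in\cP_{2n-1},\ \|(f/d^2)|_Z\|\le1\big\}.
\end{equation}
A method that computes $n$ poles from the data is called \emph{exact} if it returns the true poles for the samples of every function in $\cR_n$ of degree $n$ close to $H$.

\begin{theorem}\label{thm:proj}
For each $i$ let $r_i=r_i^Lr_i^R$ be a filter with $r_i(\pi_i)\ne0$. Let $Y$ and $X$ have the columns
\begin{equation}\label{eq:cols}
\by\Big(\frac{r_i^L\,d}{(z-\pi_i)^l}\Big),\qquad \bx\Big(\frac{r_i^R\,d}{(z-\pi_i)^l}\Big),\qquad 1\le i\le m,\quad 1\le l\le\nu_i .
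\end{equation}
\begin{enumerate}
\item[(a)] The matrix $Y^T\IL X$ is invertible. For the data $h+\delta$ with $\delta\to0$, the projected pencil has $\nu_i$ eigenvalues $s$ near $\pi_i$, and they satisfy
\begin{equation}\label{eq:puiseux}
(s-\pi_i)^{\nu_i}=S_i(r_i)^T\delta+O\big(\|\delta\|^{1+1/\nu_i}\big).
\end{equation}
\item[(b)] The minimum of $\|S_i(r)\|'$ over all filters with $r(\pi_i)\ne0$ is $\eta_i^*$. Hence, for every partition with $q,k\ge n$, one projection attains $\eta_1^*,\dots,\eta_m^*$ simultaneously.
\item[(c)] For every exact method and every $i$, there are perturbations $\delta\to0$ for which $\nu_i$ of the computed poles satisfy $|s-\pi_i|^{\nu_i}=(\eta_i^*+o(1))\|\delta\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:form}, the entry of the unperturbed projected pencil in row $(i,l)$ and column $(i',l')$ is the sum of the residues in $Z$ of
\[
\frac{(z-s)\,a\,d\,r_i^L\,r_{i'}^R}{\omega\,(z-\pi_i)^l(z-\pi_{i'})^{l'}} .
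\]
This function is $O(z^{-2})$ at infinity. If $i\ne i'$, it has no pole outside $Z$, so the entry is zero. If $i=i'$, the entry is
\[
-\Res_{z=\pi_i}\ (z-s)\,\varphi_i(z)\,(z-\pi_i)^{\nu_i-l-l'},\qquad \varphi_i=\frac{a\,d_i\,r_i}{\omega},\qquad \varphi_i(\pi_i)=\frac{\Gamma_ir_i(\pi_i)}{\omega(\pi_i)}\neq0 .
\]
Thus $E=Y^T\IL X$ is block diagonal. Its $i$th block has the entries $-\Res_{\pi_i}\varphi_i(z-\pi_i)^{\nu_i-l-l'}$. These vanish for $l+l'\le\nu_i$ and equal $-\varphi_i(\pi_i)$ for $l+l'=\nu_i+1$, so $E$ is invertible. Writing $z-s=(z-\pi_i)-(s-\pi_i)$ shows that the projected pencil is $E(\cJ-sI)$, where $\cJ$ has one upper Jordan block of size $\nu_i$ for each $\pi_i$.

Let $e$ and $e'$ be the first and last unit vectors of the $i$th block. Then $\cJ e=\pi_ie$ and $e'^TE^{-1}=-e^T/\varphi_i(\pi_i)$. The perturbed eigenvalues are those of $\cJ+\Delta$, where
\[
\Delta=E^{-1}\big(Y^T\IL[z\delta]X-Y^T\IL[\delta]X\cJ\big)+O(\|\delta\|^2).
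\]
By \eqref{eq:form},
\[
e'^T\Delta e=-\frac1{\varphi_i(\pi_i)}\sum_j\frac{\delta_j\,r_i(z_j)\,d(z_j)^2}{\omega'(z_j)(z_j-\pi_i)}+O(\|\delta\|^2)=S_i(r_i)^T\delta+O(\|\delta\|^2).
\]
It remains to apply the usual perturbation argument for a Jordan block (see \cite{MBO}). We have
\[
\det(sI-\cJ-\Delta)=d(s)-\operatorname{tr}\big(\operatorname{adj}(sI-\cJ)\Delta\big)+O(\|\delta\|^2),\qquad
\operatorname{adj}(\pi_iI-\cJ)=d_i(\pi_i)\,ee'^T .
\]
A root near $\pi_i$ therefore satisfies $|s-\pi_i|=O(\|\delta\|^{1/\nu_i})$, and then
\[
d_i(s)(s-\pi_i)^{\nu_i}=d_i(\pi_i)\,e'^T\Delta e+O(\|\delta\|^{1+1/\nu_i}).
\]
This is \eqref{eq:puiseux}.

(b) For $f\in\cP_{2n-1}$ the product $fr$ lies in $\cP_{N-1}$. Its Lagrange formula at $\pi_i$ says that $S=S_i(r)$ satisfies
\begin{equation}\label{eq:repr}
S^T(f/d^2)|_Z=f(\pi_i)/\Gamma_i\qquad\text{for all } f\in\cP_{2n-1}.
\end{equation}
The solutions $S$ of \eqref{eq:repr} form an affine space of dimension $N-2n$. So do the filters with $r(\pi_i)=1$, and on them $r\mapsto S_i(r)$ is affine and injective. Hence every solution is of the form $S_i(r)$. The solutions are the extensions to $\IC^N$ of a linear functional whose norm is $\eta_i^*$. By the Hahn--Banach theorem, their least dual norm is $\eta_i^*$.

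(c) Let $f$ attain the maximum in \eqref{eq:etastar}. Since $a$ and $d$ are coprime, $f=\dot a\,d-a\,\dot d$ for some $\dot a,\dot d\in\cP_{n-1}$. For small $t$, the function $H_t=(a+t\dot a)/(d+t\dot d)$ has degree $n$. Its samples are $h+\delta$ with $\delta=t(f/d^2)|_Z+O(t^2)$, so $\|\delta\|=|t|+O(t^2)$. An exact method returns the poles of $H_t$. As $\dot d(\pi_i)=-f(\pi_i)/a(\pi_i)$, those near $\pi_i$ satisfy $(s-\pi_i)^{\nu_i}=t f(\pi_i)/\Gamma_i+o(t)$.
\end{proof}

The duality in (b) and (c) is the standard one of optimal recovery \cite{MR}. The new point is that every solution of \eqref{eq:repr} is realized by a projected Loewner pencil, independently for the different poles.

\begin{remark}\label{rem:S}
The polynomials $d/(z-\pi_i)^l$ form a basis of $\cP_{n-1}$. So if all $r_i$ equal $r$, then \eqref{eq:puiseux} describes the eigenvalues of $T_r$. For $N=2n$ and simple poles, the numbers $h_jS_i(1)_j$ are the entries of the structured sensitivity matrix of \cite[Section 4.2.1]{ZGA}, now written as a single product.

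In this case let $z_j=D+\zeta_j$ with fixed $\zeta_j$ and $D\to\infty$, and let $H(z)\sim cz^{-p}$ at infinity. Then \eqref{eq:S} gives
\[
\eta_i=\Big(\sum_j|h_jS_i(1)_j|^2\Big)^{1/2}\sim\frac{|c|}{|\Gamma_i|}\Big(\sum_j\prod_{l\ne j}|\zeta_j-\zeta_l|^{-2}\Big)^{1/2}D^{4n-1-p}.
\]
The estimate $\eta=O(D^{4n-2})$ of \cite[Lemma 4.2]{ZGA} is therefore sharp exactly when the relative degree $p$ is one.
\end{remark}

The optimal projection involves the unknown poles. In the following case they can be replaced by estimates.

\begin{corollary}\label{cor:two}
Let the poles be simple, let $\|\delta\|^2=\sum_j|\delta_j|^2/\tau_j^2$, and let $r_i$ minimize $\|S_i(r)\|'$ subject to $r(\pi_i)=1$. From the data $h+\delta$ compute the eigenvalues $\tilde\pi_i$ of $T_1$. Form the minimizing filters and the projection \eqref{eq:cols} with the $\tilde\pi_i$ in place of the $\pi_i$. Then the eigenvalues of the resulting projected pencil are
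\[
\pi_i+S_i(r_i)^T\delta+O(\|\delta\|^2),\qquad\text{where } \|S_i(r_i)\|'=\eta_i^* .
\]
\end{corollary}

\begin{proof}
The filter $r_i$ minimizes a positive definite quadratic form under one linear constraint. It does not depend on $\Gamma_i$, and it depends smoothly on the poles. By \eqref{eq:puiseux}, $\tilde\pi_i=\pi_i+O(\|\delta\|)$, so the computed filter is $\tilde r_i=r_i+O(\|\delta\|)$. Normalize its two factors to equal $1$ at $\tilde\pi_i$, which does not change the eigenvalues. The factors are then bounded, because the zeros of $\tilde r_i$ stay away from $\tilde\pi_i$.

Let $(\tilde X,\tilde Y)$ be the computed projection, and let $(X,Y)$ be given by \eqref{eq:cols} with the same factors and the true poles. The two differ by $O(\|\delta\|)$. The matrix $Y^T\IL X$ is diagonal with entries bounded away from zero. So both projections lie in a fixed compact set on which $Y^T\IL X$ is invertible.

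Near this set, and for small perturbations of the data, the $i$th eigenvalue is an analytic function of the projection and the perturbation. By \eqref{eq:ZGA} it equals $\pi_i$ when the perturbation is zero. Its gradient with respect to the perturbation is $S_i(\tilde r_i)$ at $(X,Y)$, and hence $S_i(r_i)+O(\|\delta\|)$ at $(\tilde X,\tilde Y)$. Taylor's formula completes the proof.
\end{proof}

Suppose that the $\delta_j$ are independent circular complex Gaussian variables with variances $\sigma^2\tau_j^2$. Then the linear term in Corollary~\ref{cor:two} has variance $(\sigma\eta_i^*)^2$. This is the Cram\'er--Rao bound for $\pi_i$, since the functions $f/d^2$ in \eqref{eq:etastar} form the tangent space of the model class at $H$.

\section{Unstructured perturbations and the partition of the data}\label{sec:unstruct}

In this section $q=k=n$. The structured sensitivities do not depend on the partition, but the unstructured ones do. We now determine how far apart the two can be.

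\subsection{A scaling that depends only on the points}

Put $\alpha_i=\omega_\lambda(\mu_i)/\omega_\mu'(\mu_i)$ and $\beta_j=-\omega_\mu(\lambda_j)/\omega_\lambda'(\lambda_j)$. Fix square roots of these numbers and define
\[
U_{ij}=\frac{\sqrt{\alpha_i}\sqrt{\beta_j}}{\mu_i-\lambda_j},\qquad \chi=\|U\|_2,\qquad
\hL[g]=\diag(\sqrt{\alpha_i})\,\IL[g]\,\diag(\sqrt{\beta_j}).
\]
Then $\hL[g]=\diag(g(\mu_i))\,U-U\diag(g(\lambda_j))$, so
\begin{equation}\label{eq:2chi}
\|\hL[g]\|_2\le2\chi\|g\|_\infty .
\end{equation}
Inserting the definitions of $\alpha_i$ and $\beta_j$ also gives
\begin{equation}\label{eq:swap}
U_{ij}^2=\prod_{i'\ne i}\frac{\lambda_j-\mu_{i'}}{\mu_i-\mu_{i'}}\ \prod_{j'\ne j}\frac{\mu_i-\lambda_{j'}}{\lambda_j-\lambda_{j'}} .
\end{equation}
For $u\in\cP_{n-1}$ let
\[
u_L=\diag(\sqrt{\alpha_i})^{-1}\by(u),\qquad u_R=\diag(\sqrt{\beta_j})^{-1}\bx(u),\qquad
\|u\|_Z^2=\sum_{j}\frac{|u(z_j)|^2}{|\omega'(z_j)|}.
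\]
The identity $U^TU=I$ below is a form of the classical formula for the inverse of a Cauchy matrix \cite{Sch}.

\begin{lemma}\label{lem:U}
We have $u_L=Uu_R$, $U^TU=I$, $\|u\|_Z^2=\|u_L\|_2^2+\|u_R\|_2^2$ and $u_L^T\hL[g]w_R=\mathcal B_g(u,w)$. Moreover, $\chi^2$ is the least spectral condition number of $\Delta_1U\Delta_2$ over invertible diagonal matrices $\Delta_1,\Delta_2$.
\end{lemma}

\begin{proof}
The two identities \eqref{eq:pf} say that $Uu_R=u_L$ and $U^Tu_L=u_R$, whence $U^TU=I$. Next, $|(u_L)_i|^2=|u(\mu_i)|^2/|\omega'(\mu_i)|$, and likewise for $u_R$. The formula for $\mathcal B_g$ is \eqref{eq:form}.

For the last claim we may take $\Delta_1$ and $\Delta_2$ positive. Since $U^{-1}=U^T$, the condition number equals
\[
\|\Delta_1U\Delta_2\|_2\,\|\Delta_1^{-1}U\Delta_2^{-1}\|_2\ \ge\ \|\Delta_1UU^*\Delta_1^{-1}\|_2\ \ge\ \chi^2 ,
\]
because $UU^*$ has the eigenvalue $\chi^2$. Equality holds for $\Delta_1=\Delta_2=I$.
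\end{proof}

\subsection{Comparison with structured perturbations}

Let $\dist(g)=\min\{\|e\|_\infty:\IL[g+e]\text{ is singular}\}$. For invertible diagonal matrices $D_1,D_2$, unstructured perturbation theory gives
\[
\dist(g)\ge\frac{\smin(D_1\IL[g]D_2)}{K(D_1,D_2)},\qquad K(D_1,D_2)=\max_{\|e\|_\infty\le1}\|D_1\IL[e]D_2\|_2 .
\]
We measure a partition by the worst-case factor lost in this bound under the best scaling:
\[
\loss(\mu,\lambda)=\inf_{D_1,D_2}\ \sup_{g:\ \det\IL[g]\ne0}\ \frac{K(D_1,D_2)\,\dist(g)}{\smin(D_1\IL[g]D_2)} .
\]

\begin{theorem}\label{thm:part}
Let $q=k=n$.
\begin{enumerate}
\item[(a)] For every $g\in\IC^{2n}$,
\[
\frac{\smin(\hL[g])}{2\chi}\le\dist(g)\le\frac{\smin(\hL[g])}{1+\chi^{-2}} .
\]
\item[(b)] The loss satisfies
\[
\frac{\chi+\chi^{-1}}2\le\loss(\mu,\lambda)\le\frac{2\chi}{1+\chi^{-2}} .
\]
\item[(c)] The loss equals $1$ if and only if $\chi=1$. This holds if and only if all the points lie on a line or a circle, and left and right points alternate along it.
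\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound follows from \eqref{eq:2chi}. Apply Theorem~\ref{thm:exact}(a) with $r=1$, any $s\notin Z$, $h=g/(z-s)$ and $\tau_j=1/|z_j-s|$. It gives
\begin{equation}\label{eq:dist}
\dist(g)=\min_{w\ne0}\max_{u\ne0}\frac{|\mathcal B_g(u,w)|}{\|u\|_Z\|w\|_Z}.
\end{equation}
By Lemma~\ref{lem:U}, $\|u\|_Z^2\ge(1+\chi^{-2})\|u_L\|_2^2$ and $\|w\|_Z^2\ge(1+\chi^{-2})\|w_R\|_2^2$. This proves the upper bound.

(b) The upper bound follows from (a) and \eqref{eq:2chi}. For the lower bound we may assume $n\ge2$, since $\chi=1$ for $n=1$ and the loss is always at least $1$. Fix $D_1,D_2$, normalized by $K(D_1,D_2)=1$, and let $M$ be the supremum in the definition of the loss. Define two Hilbert norms on $\cP_{n-1}$ by $|u|_1=\|D_1^{-1}\by(u)\|_2$ and $|u|_2=\|D_2^{-1}\bx(u)\|_2$. We claim that
\begin{equation}\label{eq:sandwich}
\|u\|_Z^2\le|u|_1|u|_2\le M\|u\|_Z^2 .
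\end{equation}
Choose $e$ with entries of modulus one such that $\mathcal B_e(u,u)=\|u\|_Z^2$. The first inequality then follows from \eqref{eq:form} and $K=1$.

For the second we may assume, by continuity, that $u$ has $n-1$ simple zeros, none of them in $Z$. Put $g=u'/u$. By \eqref{eq:ZGA}, $\IL[g]$ is, up to sign, the product of an $n\times(n-1)$ and an $(n-1)\times n$ Cauchy matrix, so it has rank $n-1$. By \eqref{eq:vanish}, $\mathcal B_g(u,w)=0$ for all $w\in\cP_{n-1}$. Hence $\by(u)$ and $\bx(u)$ span its left and right kernels.

If a square matrix $A_0$ has corank one, with $p^TA_0=0$ and $A_0p'=0$ for nonzero $p,p'$, then
\[
\smin(A_0+tA_1)=t\,\frac{|p^TA_1p'|}{\|p\|_2\|p'\|_2}+o(t)\qquad\text{as } t\downarrow0 .
\]
We apply this to the scaled Loewner matrix, and to the matrix of the form in \eqref{eq:dist} in a basis that is orthonormal for $\|\cdot\|_Z$. The results are
\[
\smin(D_1\IL[g+te]D_2)\sim t\,\frac{\|u\|_Z^2}{|u|_1|u|_2},\qquad \dist(g+te)\sim t .
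\]
This proves \eqref{eq:sandwich}.

Since $u_L=Uu_R$, the extreme values $\sigma_1\ge\sigma_n$ of $|u|_1/|u|_2$ are the extreme singular values of a diagonal scaling of $U$. By Lemma~\ref{lem:U}, $\vartheta:=(\sigma_1/\sigma_n)^{1/2}\ge\chi$. The extreme values are attained at polynomials $u$ and $w$ that are orthogonal for both norms. Normalize them by $|u|_1|u|_2=|w|_1|w|_2=1$. Then
\[
|u\pm w|_1|u\pm w|_2=\sqrt{(\sigma_1+\sigma_n)(\sigma_1^{-1}+\sigma_n^{-1})}=\vartheta+\vartheta^{-1}.
\]
Now \eqref{eq:sandwich} and the parallelogram law give
\[
2(\vartheta+\vartheta^{-1})\le M\big(\|u+w\|_Z^2+\|u-w\|_Z^2\big)=2M\big(\|u\|_Z^2+\|w\|_Z^2\big)\le4M .
\]

(c) The first equivalence follows from (b). Since $U^{-1}=U^T$, we have $\chi=1$ exactly when $U$ is unitary, that is, when $U$ is real. The case $n=1$ is trivial, so let $n\ge2$. If $U$ is real, then so are the cross-ratios
\[
\frac{U_{ij}U_{i'j'}}{U_{ij'}U_{i'j}}=\frac{(\mu_i-\lambda_{j'})(\mu_{i'}-\lambda_j)}{(\mu_i-\lambda_j)(\mu_{i'}-\lambda_{j'})}.
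\]
Hence all $\lambda_j$, and then all $\mu_i$, lie on the line or circle through $\mu_1,\mu_2,\lambda_1$.

It remains to consider points on a line or a circle. By \eqref{eq:swap}, $U_{ij}^2$ is a product of cross-ratios, so after a M\"obius transformation we may assume that the points are real. Then $U$ is real if and only if all $\alpha_i$ and $\beta_j$ have the same sign. Their signs are those of $\omega'(\mu_i)$ and $-\omega'(\lambda_j)$. Since $\omega'$ alternates in sign along the ordered points, the condition says that left and right points alternate.
\end{proof}

For interlaced points, (a) reads $\dist(g)=\smin(\hL[g])/2$. By \eqref{eq:2chi}, the extremal $e$ then satisfies $\|\hL[e]\|_2=\smin(\hL[g])$. So the scaled Loewner matrix has the same distance to singularity, in the spectral norm, under Loewner perturbations as under arbitrary ones. This is an analogue, for a single matrix, of the result of Rump for Hankel matrices \cite{Rump}. For the coupled pencil we obtain the following bounds, in which $\hL=\hL[h]$ and $\hL_s=\hL[zh]$.

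\begin{corollary}\label{cor:rho}
Let $q=k=n$ and $s\notin Z$. Let $t_-$ and $t_+$ be the smallest and the largest of the numbers $\tau_j|z_j-s|$. Then
\[
\frac{\smin(\hL_s-s\hL)}{2\chi\,t_+}\le\epsilon_1(s)\le\frac{\smin(\hL_s-s\hL)}{(1+\chi^{-2})\,t_-}.
\]
Suppose further that $h$ is as in Section~\ref{sec:red}, and that $\pi_i$ is a simple pole with left and right eigenvectors $p,p'$ for the scaled pencil. Then its unstructured sensitivity in the sense of \cite{ZGA} satisfies
\[
\hat\rho_i:=\big(|\pi_i|\|\hL\|_2+\|\hL_s\|_2\big)\frac{\|p\|_2\|p'\|_2}{|p^T\hL p'|}
\le\chi\big(|\pi_i|\|h\|_\infty+\|zh\|_\infty\big)\sum_{j=1}^{2n}\frac{|S_i(1)_j|}{|z_j-\pi_i|}.
\]
\end{corollary}

\begin{proof}
The substitution $e=(z-s)\delta$ shows that $\epsilon_1(s)$ lies between $\dist((z-s)h)/t_+$ and $\dist((z-s)h)/t_-$. Theorem~\ref{thm:part}(a) gives the first claim.

By the proof of Theorem~\ref{thm:proj}(a), we may take $p=(d_i)_L$ and $p'=(d_i)_R$, and then $p^T\hL p'=-\Gamma_i/\omega(\pi_i)$. Lemma~\ref{lem:U} gives $2\|p\|_2\|p'\|_2\le\|d_i\|_Z^2$. By \eqref{eq:S}, the sum in the statement equals $\|d_i\|_Z^2\,|\omega(\pi_i)/\Gamma_i|$. Now apply \eqref{eq:2chi}.
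\end{proof}

The bound for $\rho_i$ in \cite{ZGA} contains the condition numbers of two Cauchy matrices that involve the poles. After scaling, the structured sensitivities take their place, together with the factor $\chi$.

\subsection{Arbitrary points in the plane}

\begin{proposition}\label{prop:plane}
Every set of $2n$ points has a partition into $n$ left and $n$ right points with $\chi\le n$. If $n$ is a power of $3$, there is a set of $2n$ points for which every such partition has $\chi\ge\frac12n^{\log_32}$.
\end{proposition}

\begin{proof}
Let $\mathcal V=\prod_{i<i'}|\mu_i-\mu_{i'}|\prod_{j<j'}|\lambda_j-\lambda_{j'}|$. By \eqref{eq:swap}, exchanging $\mu_i$ and $\lambda_j$ multiplies $\mathcal V$ by $|U_{ij}|^2$. As in the maximal volume argument of \cite{Knuth}, we exchange points while this increases $\mathcal V$. The process stops with all $|U_{ij}|\le1$, and then $\chi\le n$.

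For the second claim, take a set of $2n$ points all of whose partitions have $\chi\ge\chi_0$. Replace each point by the vertices of an equilateral triangle of side $t$ centered there. Fix one of the finitely many partitions of the $6n$ vertices into equal halves, and let $t\to0$. Then $\mathcal V$ is of exact order $t^P$, where $P$ counts the pairs of vertices that belong to the same triangle and to the same side.

Suppose that some triangle lies entirely on one side, say the left. Another triangle has a right majority. Exchanging a vertex of the first with a right vertex of the second lowers $P$ by at least $2$. So the corresponding entry of $U$ tends to infinity.

Otherwise every triangle is split two to one, and the majorities define a partition of the original set into equal halves, with matrix $U_0$. At a majority vertex, the other two vertices of the same triangle contribute a factor of modulus one to $\alpha$ or $\beta$. Hence $|\alpha|$ or $|\beta|$ tends to its value for the original set. Up to unimodular row and column factors, the submatrix of $U$ on the majority vertices thus tends to $U_0\otimes\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, whose norm is at least $2\chi_0$.

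Tripling $n$ therefore multiplies the least value of $\chi$ by at least $2-o(1)$. Start from $n=1$, where $\chi=1$, and choose the successive values of $t$ so small that the accumulated loss is at most a factor $2$.
\end{proof}

\section{On the choice of the interpolation points}\label{sec:choice}

Let $H$ be as in Section~\ref{sec:red}, with all its poles in the open left half-plane. We use the norm $\|\delta\|_\infty$, fix a pole $\pi_i$, and write $\eta_i^*(Z)$ for \eqref{eq:etastar}. The aim is to minimize it over all finite sets $Z$ of at least $2n$ points on the imaginary axis.

Introduce the variable $x$ by $z=\ii(x+\operatorname{Im}\pi_i)$, so that the imaginary axis corresponds to real $x$. The poles, repeated according to multiplicity, correspond to points $\xi_1,\dots,\xi_n$ in the upper half-plane. The pole $\pi_i$ corresponds to $\xi_0=\ii y$, where $y=-\operatorname{Re}\pi_i$. For $R>0$ write
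\[
\xi_l=R\sinh(t_l+\ii\theta_l),\qquad t_l\in\IR,\quad 0<\theta_l\le\pi/2,\quad 0\le l\le n .
\]
Then $\sin\theta_l=(|\xi_l+\ii R|-|\xi_l-\ii R|)/(2R)$. So $\theta_l$ is continuous in $R$ and tends to $0$ as $R\to\infty$. Since $\theta_0=\pi/2$ for $R=y$, we can choose $R>y$ such that
\begin{equation}\label{eq:R}
\theta_0+2(\theta_1+\dots+\theta_n)=\pi/2 .
\end{equation}
For this $R$ we have $t_0=0$ and $y=R\sin\theta_0$. Put
\[
\phi_l(x,v)=x\cos\theta_l-R\sinh t_l+\ii v\sin\theta_l .
\]
For real $x$ and $v=\sqrt{x^2+R^2}$ define
\[
\psi(x)=\arg\phi_0+2\sum_{l=1}^n\arg\phi_l ,
\]
with all arguments in $(0,\pi)$.

\begin{theorem}\label{thm:freq}
For each $j=1,\dots,2n$, the equation $\psi(x)=j\pi$ has exactly one real solution $x_j$. Let $Z_i=\{\ii(x_j+\operatorname{Im}\pi_i):1\le j\le2n\}$. Every finite set $Z\subset\ii\IR$ with at least $2n$ points satisfies
\begin{equation}\label{eq:opt}
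\eta_i^*(Z)\ \ge\ \frac{R^{2n}\cos\theta_0}{|\Gamma_i|}\prod_{l=1}^n\big(\sinh^2t_l+\sin^2(\theta_0+\theta_l)\big),
\end{equation}
with equality if and only if $Z\supseteq Z_i$.
\end{theorem}

\begin{proof}
For real $x$ put $W(x)=\prod_{l=1}^n|x-\xi_l|^2=|d(z)|^2$. By \eqref{eq:etastar}, $|\Gamma_i|\eta_i^*(Z)$ is the maximum of $|f(\ii y)|$ over the polynomials $f\in\cP_{2n-1}$ in $x$ with $|f|\le W$ at the points corresponding to $Z$.

The product $\Phi=\phi_0\prod_{l=1}^n\phi_l^2$ is a polynomial in $x$ and $\ii v$ with real coefficients and total degree $2n+1$. On the complex curve $v^2=x^2+R^2$ it therefore equals $A(x)+\ii vB(x)$, with real polynomials $A\in\cP_{2n+1}$ and $B\in\cP_{2n}$.

Let $x$ be real and $v=\sqrt{x^2+R^2}$. As $x\to+\infty$, \eqref{eq:R} gives $\Phi/x^{2n+1}\to\ii$. So $B$ is monic of degree $2n$, and $A\in\cP_{2n}$. Also,
\[
|\phi_l|^2=x^2-2xR\sinh t_l\cos\theta_l+R^2(\sinh^2t_l+\sin^2\theta_l)=|x-\xi_l|^2 .
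\]
Multiplying these relations yields the Pell-type identity
\begin{equation}\label{eq:pell}
A^2+(x^2+R^2)B^2=(x^2+y^2)W^2 .
\end{equation}

The continuous function $\psi$ is an argument of $\Phi$. It tends to $2n\pi+\pi/2$ at $-\infty$ and to $\pi/2$ at $+\infty$. So it takes each of the values $\pi,2\pi,\dots,2n\pi$, and it does so only at zeros of $B$. As $B$ has degree $2n$, each value is taken exactly once, and $x_1>\dots>x_{2n}$ are all the zeros of $B$. It follows that
\begin{equation}\label{eq:signs}
A(x_j)=(-1)^j|x_j-\ii y|\,W(x_j),\qquad \operatorname{sign}B'(x_j)=(-1)^{j-1}.
\end{equation}

Put $v_0=R\cos\theta_0$, so that $v_0^2=R^2-y^2$. The points $(\pm\ii y,v_0)$ lie on the curve, and $\phi_0=(v_0x+\ii yv)/R$ vanishes at $(-\ii y,v_0)$. Hence
\[
f_*=\frac{A+\ii v_0B}{x+\ii y}
\]
belongs to $\cP_{2n-1}$. By \eqref{eq:pell}, $|f_*|^2=W^2-B^2$ on $\IR$. Thus $|f_*|\le W$, with equality exactly at the $x_j$. Moreover,
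\[
f_*(\ii y)=\frac{\Phi(\ii y,v_0)}{2\ii y}=\cos\theta_0\prod_{l=1}^nR^2\big(\ii\sin(\theta_0+\theta_l)-\sinh t_l\big)^2 .
\]
Since $f_*$ is admissible for every $Z$, this proves \eqref{eq:opt}.

Every $f\in\cP_{2n-1}$ satisfies
\[
f(\ii y)=B(\ii y)\sum_{j=1}^{2n}\frac{f(x_j)}{(\ii y-x_j)B'(x_j)} .
\]
For $f=f_*$, \eqref{eq:signs} shows that the $j$th summand is the positive number $W(x_j)/(|x_j-\ii y||B'(x_j)|)$. Hence $|f(x_j)|\le W(x_j)$ for all $j$ implies $|f(\ii y)|\le|f_*(\ii y)|$. So equality holds in \eqref{eq:opt} if $Z\supseteq Z_i$.

Conversely, suppose that equality holds. By Theorem~\ref{thm:proj}(b), some $S=S_i(r)$ has $\|S\|_1=|f_*(\ii y)|/|\Gamma_i|$. Regard $f_*$ as a polynomial in $z$. Then \eqref{eq:repr} gives $|S^T(f_*/d^2)|_Z|=\|S\|_1$. Since $|f_*/d^2|\le1$ on $\ii\IR$, with equality only on $Z_i$, the vector $S$ vanishes outside $Z_i$. But $S$ has at least $2n$ nonzero entries, because $r$ has at most $N-2n$ zeros. Therefore $Z\supseteq Z_i$.
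\end{proof}

The square Loewner pencil on $Z_i$ is thus optimal for $\pi_i$, to leading order, among all exact methods and all finite sets of frequencies. On the union $Z_1\cup\dots\cup Z_m$, which has at most $2nm$ points, the projection of Theorem~\ref{thm:proj} is optimal in this sense for all poles at once. The sets $Z_i$ depend on the poles but not on the residues.

The use of a Pell identity is modeled on work on extremal polynomials at a nonreal point \cite{EY,BLO}. When all the poles coincide, the extremal problem is M\"obius equivalent to the problem on polynomials with a prescribed zero that was solved in \cite{LSV}.

\section{Examples}\label{sec:ex}

The following values are obtained directly from the formulas above.

\subsection{Example 1}
The first test system of \cite{EI,ZGA} is $H(z)=(z+1.1)/((z+0.1)(z+2.1))$. For $Z=\{0,1,2,3\}$ and $\pi_1=-0.1$, formula \eqref{eq:S} gives
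\[
\big(|h_jS_1(1)_j|\big)_j=0.35805\,(0.385,\ 3.255,\ 6.355,\ 3.485).
\]
The Euclidean norm of this vector is $2.848$, which is the value of $\eta_1$ in \cite[Table 3]{ZGA}.

\subsection{Example 2}
The second test system of \cite{ZGA} is sampled at $2n=20$ equispaced real points. The interlaced partition has $\chi=1$. For the half-half partition, \eqref{eq:swap} applied to the two endpoints gives $\chi\ge\binom{2n-2}{n-1}=48620$. By Theorem~\ref{thm:part}(b), no diagonal scaling brings its loss below $24310$. By Theorem~\ref{thm:exact}, the two partitions nevertheless have the same structured pseudospectra at every noise level. This is consistent with the equal values of $\eta$ and the very different values of $\rho$ reported in \cite{ZGA}.

\subsection{Example 3}
Let $H(z)=1/z$, $\mu=(1,2)$ and $\lambda=(1+t,2+t)$, with $\|\delta\|^2=\sum_j|\delta_j/h_j|^2$. As $t\to0$, the pseudoinverse eigenvectors of \cite{ZGA} both tend to $p=(4/5,2/5)^T$, and $p^T\IL p\to-1$. The coefficients of $\delta_j/h_j$ in the first-order perturbation of the pole have moduli $16/(25t)$, twice, and $4/(25t)$, twice, up to bounded terms. Hence the sensitivity of \cite{ZGA} is $\eta\sim4\sqrt{34}/(25t)$.

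In the limit, \eqref{eq:etastar} maximizes $|f(0)|=|2f(1)-f(2)|$ subject to $2|f(1)|^2+|f(2)|^2/2\le1$. So $\eta_1^*\to2$. The ratio $\eta/\eta_1^*$ is unbounded, although the points interlace.

\subsection{Example 4}
Let $H$ have a single pole $-y<0$, of multiplicity $n$. Then all $\theta_l$ equal $\theta=\pi/(4n+2)$, and the minimum in \eqref{eq:opt} is $(2y)^{2n}\cos^{2n+1}\theta/|\Gamma_1|$. For $H(z)=1/(z+y)$ the optimal points are $\pm\ii y/\sqrt2$, and the optimal sensitivity is $3\sqrt3\,y^2/2$.

\section{Conclusion}\label{sec:conc}

A symmetric factorization of the Loewner pencil for scalar data has given an exact formula for the effect of complex perturbations of any size on the square pencil. It has also given, under the assumptions stated above, optimal projections for redundant data and multiple poles, a characterization of the best partitions, and optimal frequencies.

Some questions remain. For redundant data, the optimality of the projection is a leading-order statement, and at finite noise we have only proved $\epsilon_r\le\epsilon_*$. For general points in the plane, the worst-case growth exponent of the best $\chi$ is only known to lie between $\log_32$ and $1$. Derivative data, tangential data and nonreciprocal systems with several inputs and outputs are not covered, and neither are optimality statements for real models under conjugate symmetric noise.

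\end{document}
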